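\documentclass[10pt]{article}
\usepackage[round]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\avg}{\frac1m\sum_{i=1}^m}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\tbw}{\widetilde{\mathbf{w}}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Probe}{\operatorname{Probe}}

\title{Minimax-Optimal Adaptive Federated Optimization\\
Across Smoothness, Noise and Heterogeneity Regimes}
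\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A federated method can adapt to an unknown order of smoothness, but the known guarantees use local steps only to average out noise. Methods whose local steps save communication are instead designed for one problem class. We show that, for convex problems, one method can do both. UniLocal needs only a bound on the distance to a solution. It attains the minimax error, up to an absolute constant, for every modulus of smoothness, noise variance, level of first- and second-order heterogeneity, number of clients and number of local steps. The matching lower bound holds for all randomized algorithms, including those that know these parameters. For example, with exact gradients, H\"older smoothness of unknown order $\alpha\in[0,1]$ and arbitrary heterogeneity, the error after $T$ rounds of $K$ local steps is $\Theta(T^{-(1+\alpha)}+(KT)^{-(1+3\alpha)/2})$.
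\end{abstract}

\section{Introduction}\label{sec:intro}

In federated learning (FL), $m$ clients with different data cooperate to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}F(x):=\avg F_i(x).
\end{equation}
Client $i$ can compute stochastic gradients of $F_i$ only. It makes $K$ sequential gradient queries in each of $T$ communication rounds. Since FedAvg \citep{mcmahan2017}, the purpose of these local steps has been to replace expensive communication by cheap computation. They provably do so for nonsmooth objectives \citep{scaman2018,lan2020,palenzuela2025} and for similar clients \citep{shamir2014,jiang2024}. Each of these results has its own algorithm, built for its own problem class.

On a single machine, the class need not be known. Universal methods attain the optimal convex rate for every order of smoothness \citep{nesterov2015}. With AdaGrad step sizes and a bound on the distance to a solution, they also adapt to the noise \citep{levy2018,kavis2019,rodomanov2024}.

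\citet{wang2026} recently brought universality to FL. Their method AdaFed handles smooth nonconvex, smooth convex and Lipschitz convex clients with one update rule. It controls client drift by scaling the local steps of round $t$ by at most $1/((K-1)t)$, and $K$ improves only the noise term of its rates. For Lipschitz clients with exact subgradients it guarantees $\widetilde O(1/\sqrt T)$ however large $K$ is, whereas tuned methods approach $O(1/T)$. Running a centralized universal method on averaged gradients has the same limitation. This leads to the question that we study:

\emph{Can one federated method attain the best rate that any tuned method can attain, without knowing the smoothness, the noise or the heterogeneity of the clients?}

\subsection{Our contributions}
For convex objectives the answer is yes, and only an absolute constant is lost.
\begin{itemize}[leftmargin=1.5em,itemsep=0.25em]
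\item \textbf{Algorithm.} We introduce UniLocal, an accelerated local method. Each client adapts to its own curvature and noise, and the server adapts the coupling between clients to the heterogeneity that it measures. The only problem-dependent input is a bound $D$ on the distance to a solution. The method uses no function values and no line search, and it does not need $T$.
\item \textbf{Universal optimal convergence.} Under bounded variance, UniLocal attains the rate $\cE(T)$ of~\eqref{eq:rate} simultaneously for all moduli of smoothness and all levels of noise and heterogeneity (Theorem~\ref{thm:upper}). There are no logarithmic factors. To our knowledge, no earlier method of this kind is known even for the two classes of Lipschitz and smooth clients.
\item \textbf{Matching lower bound.} No randomized algorithm beats $\cE(T)$ on any of these classes, even if it is tuned to the class (Theorem~\ref{thm:lower}). In particular, H\"older smoothness of order $\alpha$ requires $\Theta(\epsilon^{-1/(1+\alpha)})$ rounds. For every $\alpha<1$ this is polynomially fewer than the number of gradients.
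\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Rates of untuned methods for convex clients with exact gradients and $D=1$. The middle column runs the universal accelerated method of \citet{rodomanov2024} on the averaged gradient. The parameters $\zeta$ and $\delta$ bound first- and second-order heterogeneity. Smoothness constants are shown only in the last row. Theorems~\ref{thm:upper} and~\ref{thm:lower} also cover noise.}
\label{tab:results}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Problem class}&\textbf{AdaFed}&\textbf{Averaged gradient}&\textbf{UniLocal (minimax)}\\
\midrule
Lipschitz&$\widetilde O(T^{-1/2})$&$O(T^{-1/2})$&$\Theta\big(T^{-1}+(KT)^{-1/2}\big)$\\
H\"older, order $\alpha$&$\widetilde O(T^{-(1+\alpha)/2})$&$O(T^{-(1+3\alpha)/2})$&$\Theta\big(T^{-(1+\alpha)}+(KT)^{-(1+3\alpha)/2}\big)$\\
$L$-smooth, $(\zeta,\delta)$-similar&$O(T^{-1})$&$O(L/T^2)$&$\Theta\big(\min\{\frac L{T^2},\frac\zeta T,\frac\delta{T^2}\}+\frac L{(KT)^2}\big)$\\
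\bottomrule
\end{tabular}
\end{table}

Two difficulties have no centralized counterpart. First, the clients must move far enough apart to make progress, and the right distance depends on unknown quantities. Second, under strong noise it is optimal to give up local steps, and the method has to recognize this from the data. We resolve both with one inequality. It bounds the error by the observed AdaGrad accumulators plus a noise term that is averaged over all clients.

Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:algorithm} describes the method, and Section~\ref{sec:analysis} states the results and outlines their proofs. Section~\ref{sec:conclusion} lists what remains open. Complete proofs are in Appendices~\ref{app:prelim}--\ref{app:lower}.

\section{Related Work}\label{sec:related}

\noindent\textbf{Universal and adaptive methods.}
The closest work is \citet{wang2026}, who also survey adaptive FL and leave open acceleration, stochastic H\"older rates and the removal of logarithms. Our local solver combines AdaGrad \citep{duchi2011}, optimistic online learning \citep{rakhlin2013} and queries at running averages. This combination is due to \citet{cutkosky2019}, \citet{kavis2019} and \citet{joulani2020}. \citet{dahan2024} use averaged queries in local SGD. Paying for the regret of one sequence with the progress of another is the idea of linear coupling \citep{allenzhu2017,levy2018}. In our method a whole local run takes the place of its gradient step. \citet{wu2026} give parameter-free gradient sliding for the sum of one H\"older-smooth and one smooth function, using exact oracles and line search.

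\medskip\noindent\textbf{Local steps that save communication.}
With known constants, \citet{scaman2018}, \citet{lan2020} and \citet{palenzuela2025} obtain $O(1/\epsilon)$ rounds and $O(1/\epsilon^2)$ subgradients for Lipschitz clients. Under second-order similarity, DANE-type methods \citep{shamir2014} can be accelerated to $O(\delta D^2/T^2)$ \citep{kovalev2022,jiang2024}, and $\delta$ can be found by backtracking \citep{jiang2024,dvinskikh2026}. Our corrections descend from these methods, from SCAFFOLD \citep{karimireddy2020} and from the dual variables of \citet{lan2020}.

\medskip\noindent\textbf{Minimax rates.}
\citet{arjevani2015} prove communication lower bounds for smooth and for Lipschitz clients under a structural restriction on the algorithm. For identical smooth clients, \citet{woodworth2021} determine the minimax rate up to a factor $\log^2m$. Their optimal method switches between a minibatch method and a single-machine method, and they name its need for the problem parameters as its main shortcoming. \citet{patel2024} show that accelerated minibatch SGD is optimal for smooth clients whose heterogeneity is bounded only at the optimum. \citet{patel2026} give nearly tight rates for Local SGD itself. Our hard instances build on \citet{nemirovski1994}, \citet{guzman2015}, \citet{arjevani2015} and \citet{woodworth2016}. Parallel lower bounds for H\"older classes appear in \citet{diakonikolas2020}.

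\section{Algorithm Design}\label{sec:algorithm}

\noindent\textbf{Notation.}
The norm is Euclidean, $\Ball_R$ is the ball of radius $R$ about the origin, and $\Pi_R$ is the projection onto it. We set $0/0:=0$. The symbol $\nabla F_i$ denotes a fixed measurable subgradient selection, and $\nabla F:=\frac1m\sum_i\nabla F_i$. A bold letter is a tuple with one vector per client, such as $\bw_t=(w_1^t,\dots,w_m^t)$. Tuples carry the inner product $\ip{\mathbf u}{\bw}:=\frac1m\sum_i\ip{u_i}{w_i}$ and its norm. A tuple is \emph{centered} if its entries sum to zero. Heterogeneity is described by the centered tuple
\[
\bH(x):=\big(\nabla F_i(x)-\nabla F(x)\big)_{i=1}^m .
\]
The operation $\Probe(x)$ estimates $\bH(x)$ in one round. Every client averages $K$ stochastic gradients at $x$, and the server subtracts the mean of these averages from each of them.

\medskip\noindent\textbf{Algorithm overview.}
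The basic unit is a \emph{run} of $S$ iterations, given in Algorithm~\ref{alg:run}. It uses the constants
\begin{equation}\label{eq:weights}
r:=3D,\qquad a_k:=\frac{2k}{K(K+1)},\qquad b_k:=\sum_{j=1}^k a_j,\qquad A_t:=\frac{S-1}{16}+t .
\end{equation}
Note that $b_0=0$ and $b_K=1$. The server maintains a projected AdaGrad iterate $v_t$. At local step $k$, client $i$ moves towards $v_t+e^t_{i,k}$, where it computes the offset $e^t_{i,k}\in\Ball_r$ from its corrected gradients. The run returns a point and a number $\Gamma$, which we call its \emph{certificate}.

\begin{algorithm}[t]
\caption{One run}\label{alg:run}
\begin{algorithmic}
\REQUIRE starting point $x_0\in\Ball_{4D}$; length $S\ge1$; mode \emph{anchored} or \emph{tracking}.
\STATE Set $v_1:=0$, $Q_0:=h_0:=0$, $\bw_0:=0$, and $\mu_i:=0$, $x^1_{i,0}:=x_0$ for every client $i$.
\FOR{$t=1,\dots,S$}
\STATE \emph{Anchored:} $\bc_t:=\Probe(x_0)$ if $t=1$, and $\bc_t:=\bc_{t-1}$ otherwise.
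\STATE \emph{Tracking:} $\bc_t:=\Probe\big((A_{t-1}x_{t-1}+v_t)/A_t\big)$.
\FOR{each \textbf{client} $i$ \textbf{in parallel}}
\STATE Set $\lambda_i^t:=c_i^t-h_{t-1}w_i^{t-1}$ and query a stochastic gradient $g^t_{i,0}$ at $x^t_{i,0}$.
\FOR{$k=1,\dots,K$}
\STATE $p:=\sum_{j=1}^{k-1}a_jg^t_{i,j}+a_kg^t_{i,k-1}-b_k\lambda_i^t$,\qquad $e^t_{i,k}:=-p\,/\max\{\mu_i+b_kh_{t-1},\ \|p\|/r\}$.
\STATE $x^t_{i,k}:=x^t_{i,k-1}+\frac{a_k}{A_{t-1}+b_k}\big(v_t+e^t_{i,k}-x^t_{i,k-1}\big)$.
\STATE Query $g^t_{i,k}$ at $x^t_{i,k}$ and update $\mu_i\leftarrow\big(\mu_i^2+a_k^2\|g^t_{i,k}-g^t_{i,k-1}\|^2/r^2\big)^{1/2}$.
\ENDFOR
\ENDFOR
\STATE \textbf{Server:} $\bar g_t:=\frac1m\sum_i\sum_{k=1}^Ka_kg^t_{i,k}$,\quad $Q_t:=(Q_{t-1}^2+\|\bar g_t\|^2)^{1/2}$,\quad $v_{t+1}:=\Pi_D(v_t-D\bar g_t/Q_t)$,
\STATE \qquad\quad $x_t:=\frac1m\sum_ix^t_{i,K}$,\quad $\widetilde w_i^t:=A_t(x^t_{i,K}-x_t)$,\quad $\bd_t:=\Probe(x_t)-\bc_t$.
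\STATE \emph{Anchored:} $\bw_t:=r\tbw_t/\max\{r,\|\tbw_t\|\}$ and $h_t:=\max\{h_{t-1},\|\bd_t\|/r\}$.
\STATE \emph{Tracking:} $\bw_t:=0$ and $h_t:=(h_{t-1}^2+\|\bd_t\|^2/r^2)^{1/2}$.
\STATE Each client sets $x^{t+1}_{i,0}:=x_t+w_i^t/A_t$.
\ENDFOR
\STATE \textbf{Output:} $x_S$ and $\Gamma:=4r^2\big(h_S+\frac1m\sum_i\mu_i\big)$.
\end{algorithmic}
\end{algorithm}

A \emph{pooled run} is an anchored run with $m=K=1$ for a single virtual client whose objective is $F$. Each query of this client is answered in one round, by averaging $mK$ stochastic gradients. UniLocal (Algorithm~\ref{alg:main}) performs the three kinds of run, keeps the output with the smallest certificate, and doubles $S$.

\begin{algorithm}[t]
\caption{UniLocal}\label{alg:main}
\begin{algorithmic}
\REQUIRE radius $D>0$; local-step count $K\ge1$.
\STATE Set $\hat x:=0$.
\FOR{epochs of length $S=1,2,4,\dots$}
\STATE Perform an anchored, a tracking and a pooled run of length $S$, each starting from $\hat x$.
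\STATE Replace $\hat x$ by the output of the run with the smallest $\Gamma$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

An iteration needs at most two probes and $K+1$ further sequential queries per client, so it fits in four rounds. An epoch therefore takes at most $12S$ rounds. Each client stores $O(1)$ vectors and exchanges $O(1)$ vectors per round.

\medskip\noindent\textbf{Motivation for the adaptive coupling.}
In an anchored run the clients are not reset to their average. They keep a disagreement of root-mean-square size up to $r/A_t$, which is of order $D/S$, and a quadratic penalty of strength $h_t$ pulls them together. The penalty only has to resist the heterogeneity that the control variate $\bc_t$ has not removed, and $\bd_t$ measures this remainder. The remainder shrinks from epoch to epoch at a speed set by the smoothness. This is how the method exploits an order of smoothness that it does not know. A tracking run refreshes the control variate at every iteration, which is better when $\bH$ varies slowly.

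\section{Convergence Analysis}\label{sec:analysis}

A \emph{modulus} is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ for which $\omega(s)/s$ is nonincreasing.

\begin{assumption}[Objectives]\label{ass:obj}
Each $F_i:\R^d\to\R$ is convex, and $\|\nabla F_i(x)-\nabla F_i(y)\|\le\omega(\|x-y\|)$ for all $x\ne y$. The function $F$ attains its minimum $F^\star$ at some $x^\star\in\Ball_D$.
\end{assumption}

The moduli $Ls$, $2G$ and $Ls^\alpha$ cover $L$-smooth, $G$-Lipschitz and H\"older-smooth clients. The modulus $Ls+2G$ covers a smooth loss with a Lipschitz penalty, and also a mixture of smooth and nonsmooth clients.

\begin{assumption}[Noise]\label{ass:noise}
A query of client $i$ at $x$ draws a fresh independent sample and returns $\nabla F_i(x)+\xi$, where $\E[\xi]=0$ and $\E[\|\xi\|^2]\le\sigma^2$. The law of $\xi$ may depend on $i$ and $x$.
\end{assumption}

\begin{assumption}[Heterogeneity]\label{ass:het}
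For some $\zeta,\delta\in[0,\infty]$ and all distinct $x,y\in\Ball_{4D}$, we have $\|\bH(x)\|\le\zeta$ and $\|\bH(x)-\bH(y)\|\le\delta\|x-y\|$.
\end{assumption}

Taking $\zeta=\delta=\infty$ makes Assumption~\ref{ass:het} empty.

\subsection{Main results}
From here on, $\lesssim$, $\gtrsim$ and the letter $C$ involve only absolute constants. The rate is
\begin{equation}\label{eq:rate}
\cE(T):=\cE_{\rm comp}(T)+\cE_{\rm comm}(T)+\cE_{\rm loc}(T)+\cE_{\rm stat}(T),
\end{equation}
where
\begin{align*}
\cE_{\rm comp}(T)&:=\frac D{\sqrt{KT}}\,\omega\Big(\frac D{(KT)^{3/2}}\Big),&
\cE_{\rm comm}(T)&:=\frac DT\min\Big\{\omega\Big(\frac DT\Big),\ \zeta,\ \frac{\delta D}T\Big\},\\
\cE_{\rm loc}(T)&:=\frac D{\sqrt T}\min\Big\{\omega\Big(\frac D{T^{3/2}}\Big),\ \frac\sigma{\sqrt K}\Big\},&
\cE_{\rm stat}(T)&:=D\min\Big\{\omega(D),\ \frac\sigma{\sqrt{mKT}}\Big\}.
\end{align*}
These are the costs of having only $KT$ sequential queries, only $T$ exchanges between different clients, only $K$ noisy samples per client between exchanges, and only $mKT$ samples in total.

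\begin{theorem}[Universal convergence of UniLocal]\label{thm:upper}
Let $m,K\ge1$ and $T\ge12$, and let $\hat x_T$ be the point held by Algorithm~\ref{alg:main} after $T$ rounds. For every $(\omega,\sigma,\zeta,\delta)$ for which Assumptions~\ref{ass:obj}--\ref{ass:het} hold,
\[
\E[F(\hat x_T)-F^\star]\lesssim\cE(T).
\]
\end{theorem}

For the converse we use the standard intermittent-communication model \citep{woodworth2021}. Each of the $K$ queries of a client in a round may be any measurable function of a shared random seed, all answers received by all clients in earlier rounds, and that client's earlier answers in the current round. The output may depend on the seed and all answers.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $m\ge2$ and $K,T\ge1$, and fix any $(\omega,\sigma,\zeta,\delta,D)$. There is a dimension $d$, polynomial in $mKT$, such that for every algorithm in this model some instance satisfying Assumptions~\ref{ass:obj}--\ref{ass:het} forces its output $\hat x$ to satisfy
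\[
\E[F(\hat x)-F^\star]\gtrsim\cE(T).
\]
\end{theorem}

Substituting $\omega(s)=Ls^\alpha$ and $\zeta=\delta=\infty$ gives the following special case.

\begin{corollary}[H\"older classes]\label{cor:holder}
Let $\alpha\in[0,1]$, $m\ge2$, $T\ge12$ and $\sigma\le LD^\alpha\sqrt{mKT}$. Without any restriction on heterogeneity, the minimax error is, up to absolute constants,
\[
\frac{LD^{1+\alpha}}{T^{1+\alpha}}+\frac{LD^{1+\alpha}}{(KT)^{(1+3\alpha)/2}}
+\min\Big\{\frac{LD^{1+\alpha}}{T^{(1+3\alpha)/2}},\frac{\sigma D}{\sqrt{KT}}\Big\}+\frac{\sigma D}{\sqrt{mKT}} .
\]
UniLocal attains it without knowing $\alpha$, $L$ or $\sigma$.
\end{corollary}

With exact gradients and $K\ge T^{(1-\alpha)/(1+3\alpha)}$, the rate is $T^{-(1+\alpha)}$. This doubles the exponent guaranteed for AdaFed at every $\alpha$. For identical smooth clients, $\cE(T)$ is the rate of \citet{woodworth2021}, and Theorem~\ref{thm:lower} gives their lower bound without its factor $\log^2m$.

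If no radius is known, one can take $D=\log T$ for a given horizon. Then $x^\star\in\Ball_D$ for all large $T$. Since $\cE$ grows at most quadratically in $D$, the bound for a fixed problem grows by a factor $O(\log^2T)$. With noise, an unknown distance has a price even on one machine \citep{carmon2024}.

\subsection{Proof sketch}
Consider one run and write $\Delta_t:=F(x_t)-F^\star$. Querying at running averages bounds the error by the weighted sum of the terms $\ip{g^t_{i,k}}{v_t+e^t_{i,k}-x^\star}$. The part with $v_t-x^\star$ is the server's regret, which is at most $3DQ_S$. On a nonsmooth problem $Q_S$ can be of order $\sqrt S$, so this bound alone gives only the rate $1/\sqrt S$.

The local steps cancel this regret. In each iteration, the offsets of a client compete with any fixed offset in $\Ball_r$. We compare all clients with the same offset $-r\bar g_t/Q_S$, chosen in hindsight. The corrections $\lambda_i^t$ sum to zero, so the total gain is $rQ_S=3DQ_S$. The remaining terms telescope, and we obtain
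\begin{equation}\label{eq:sketch}
A_S\Delta_S+(\text{nonnegative terms})\le A_0\Delta_0+\Gamma+M,\qquad \E[M]\lesssim\sigma D\sqrt{S/(mK)} .
\end{equation}
This uses only convexity and the noise assumption. Since $\Gamma$ is observed and $M$ is as small as the statistical limit, selecting the smallest $\Gamma$ loses nothing in order. In this sense $\Gamma$ is a noisy accuracy certificate; compare \citet{nemirovski2010}.

Smoothness enters only when we bound $\Gamma$. The gradient differences in $\mu_i$ are controlled by the nonnegative terms in~\eqref{eq:sketch}. In an anchored run, $\bd_t$ is controlled by $\Delta_t$ and $\Delta_0$. Both bounds feed back into~\eqref{eq:sketch}. The anchored $h_S$ is a maximum over iterations, so the slack $D\omega(D/S)$ is paid once per run and does not accumulate. This gives the communication term $(D/S)\,\omega(D/S)$. Each epoch divides the inherited error by $8$, while the target rate falls by a factor of at most $4$, so restarting costs no logarithm.

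The lower bound uses one instance for each term of~\eqref{eq:rate}. For $\cE_{\rm loc}$, we replace each coordinate of Nemirovski's function by a block of $2K$ coordinates. More than half of a block must be found before the next block becomes visible, and a noisy query reveals one coordinate per block. No client can do this alone within a round, however many clients there are.

\section{Conclusion}\label{sec:conclusion}
In convex federated optimization, knowing the smoothness, noise and heterogeneity improves the worst-case error by at most a constant factor. Local steps can be fully useful in a method that is not tuned to any of them.

The result has limits. It assumes full participation and a known radius, its lower bound is high-dimensional, and we have neither optimized the constants nor tested the method numerically. Unlike AdaFed, UniLocal comes with no guarantee for nonconvex objectives. Two natural next questions are whether optimal adaptation remains possible under partial participation, and whether a method can be optimal for a separate modulus and noise level at each client.

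\appendix
\section{Preliminary}\label{app:prelim}

\subsection{Auxiliary lemmas}
These lemmas are variants of standard facts. We prove the forms that we need.

\begin{lemma}[Self-bounding property]\label{lem:self}
Let $f$ be convex, with a subgradient selection $\nabla f$ of modulus $\omega$. For all $x,y\in\R^d$, $g\in\partial f(y)$ and $s>0$,
\[
\|\nabla f(x)-g\|^2\le\frac{4\omega(s)}s\big(f(x)-f(y)-\ip g{x-y}\big)+4\omega(s)^2 .
\]
Consequently, under Assumption~\ref{ass:obj},
\begin{equation}\label{eq:cap}
F(x)-F^\star\le125\,D\omega(D)\qquad\text{for all }x\in\Ball_{4D}.
\end{equation}
\end{lemma}
\begin{proof}
Let $G:=\|\nabla f(x)-g\|$. We may assume $G>2\omega(s)$. Then $\ell:=sG/(2\omega(s))\ge s$, so $\omega(\ell)\le\ell\omega(s)/s=G/2$. For $z:=x-\ell(\nabla f(x)-g)/G$, convexity gives
\[
f(y)+\ip g{z-y}\le f(z)\le f(x)+\ip{\nabla f(z)}{z-x}\le f(x)+\ip{\nabla f(x)}{z-x}+\ell\omega(\ell).
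\]
Hence $f(x)-f(y)-\ip g{x-y}\ge\ell G-\ell\omega(\ell)\ge sG^2/(4\omega(s))$, which proves the first claim.

Now take $f=F$, $y=x^\star$, $g=0$ and $s=5D$. Put $\Delta:=F(x)-F^\star$ and $P:=s\omega(s)$. Since $\Delta\le s\|\nabla F(x)\|$, we get $\Delta^2\le4P\Delta+4P^2$. Thus $\Delta\le5P\le125D\omega(D)$.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $\mu,\epsilon\ge0$, $\mu':=(\mu^2+\epsilon^2/r^2)^{1/2}$ and $0\le\ell\le2r$. Then $\epsilon\ell-\frac\mu2\ell^2\le3r^2(\mu'-\mu)$.
\end{lemma}
\begin{proof}
The case $\mu'=0$ is trivial. Otherwise $\epsilon\ell-\frac{\mu'}2\ell^2\le\epsilon^2/(2\mu')\le r^2(\mu'-\mu)$. Add $\frac{\mu'-\mu}2\ell^2\le2r^2(\mu'-\mu)$.
\end{proof}

\begin{lemma}[Server regret]\label{lem:server}
In Algorithm~\ref{alg:run}, $\sum_{t=1}^\tau\ip{\bar g_t}{v_t-x^\star}\le3DQ_\tau$ for every $\tau\le S$.
\end{lemma}
\begin{proof}
The projection is nonexpansive and $x^\star\in\Ball_D$, so
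\[
\ip{\bar g_t}{v_t-x^\star}\le\frac{Q_t}{2D}\big(\|v_t-x^\star\|^2-\|v_{t+1}-x^\star\|^2\big)+\frac{D\|\bar g_t\|^2}{2Q_t}.
\]
Since $Q_t$ is nondecreasing and $\|v_t-x^\star\|\le2D$, the first terms sum to at most $2DQ_\tau$. The last term is at most $D(Q_t-Q_{t-1})$.
\end{proof}

\begin{lemma}[Client regret]\label{lem:client}
Let $h,\mu_0\ge0$ and $p_0,\dots,p_K\in\R^d$. Put $\mu_k:=(\mu_{k-1}^2+a_k^2\|p_k-p_{k-1}\|^2/r^2)^{1/2}$, and let $e_k$ minimize
\[
\widetilde\Phi_k(e):=\Big\langle\sum_{j=1}^{k-1}a_jp_j+a_kp_{k-1},\,e\Big\rangle+\frac{\mu_{k-1}+b_kh}2\|e\|^2
\]
over $\Ball_r$. Then, for every $u\in\Ball_r$,
\[
\sum_{k=1}^Ka_k\Big(\ip{p_k}{e_k}+\frac h2\|e_k\|^2\Big)\le\Big\langle\sum_{k=1}^Ka_kp_k,\,u\Big\rangle+\frac{h+\mu_K}2\|u\|^2+3r^2(\mu_K-\mu_0).
\]
\end{lemma}
\begin{proof}
Let $\Phi_k(e):=\ip{\sum_{j=1}^ka_jp_j}e+\frac{\mu_k+b_kh}2\|e\|^2$ and $\varepsilon_k:=a_k(p_k-p_{k-1})$. The function $\widetilde\Phi_k$ is $\mu_{k-1}$-strongly convex. For $e\in\Ball_r$ we therefore have
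\begin{align*}
\Phi_k(e)\ge\widetilde\Phi_k(e)+\ip{\varepsilon_k}e
&\ge\widetilde\Phi_k(e_k)+\ip{\varepsilon_k}{e_k}+\frac{\mu_{k-1}}2\|e-e_k\|^2-\|\varepsilon_k\|\|e-e_k\|\\
&\ge\Phi_{k-1}(e_k)+a_k\Big(\ip{p_k}{e_k}+\frac h2\|e_k\|^2\Big)-3r^2(\mu_k-\mu_{k-1}),
\end{align*}
where the last step uses Lemma~\ref{lem:scalar}. Minimize over $e$, bound $\Phi_{k-1}(e_k)$ below by $\min_{\Ball_r}\Phi_{k-1}$, and sum over $k$. The claim follows from $\min_{\Ball_r}\Phi_0=0$ and $\min_{\Ball_r}\Phi_K\le\Phi_K(u)$.
\end{proof}

\subsection{Additional notation for the analysis}
Fix a run and condition on its starting point. Let $\bar\mu_t$ be the value of $\frac1m\sum_i\mu_i$ after iteration $t$, and let $\Lambda_t:=h_t+\bar\mu_t$. This sequence is nondecreasing, $\Lambda_0=0$ and $\Gamma=4r^2\Lambda_S$. Define
\[
\bar e_i^t:=\sum_{k=1}^Ka_ke^t_{i,k},\qquad\hat e_t:=\avg\bar e_i^t,\qquad A_{t,k}:=A_{t-1}+b_k .
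\]
The local update can be written as $A_{t,k}x^t_{i,k}=A_{t,k-1}x^t_{i,k-1}+a_k(v_t+e^t_{i,k})$. The tuples $\bw_t$, $\tbw_t$, $\bc_t$ and $(\lambda^t_i)_i$ are all centered. Summing over $k$ therefore gives
\begin{equation}\label{eq:core}
A_tx_t=A_{t-1}x_{t-1}+v_t+\hat e_t,\qquad\widetilde w_i^t=w_i^{t-1}+\bar e_i^t-\hat e_t .
\end{equation}
By the Pythagorean theorem and Jensen's inequality,
\begin{equation}\label{eq:pyth}
\|\tbw_t-\bw_{t-1}\|^2+\|\hat e_t\|^2=\avg\|\bar e_i^t\|^2\le\avg\sum_{k=1}^Ka_k\|e^t_{i,k}\|^2\le r^2 .
\end{equation}
Since $\|\bw_{t-1}\|\le r$, this gives $\|\tbw_t\|\le2r$. Every query point and every $x_t$ is a convex combination of $x_0$ and points of $\Ball_{D+r}$, so all of them lie in $\Ball_{4D}$.

Let $\Delta_t:=F(x_t)-F^\star$, and define the nonnegative quantities
\begin{gather*}
\mathcal B^t_{i,k}:=F_i(x^t_{i,k-1})-F_i(x^t_{i,k})-\ip{\nabla F_i(x^t_{i,k})}{x^t_{i,k-1}-x^t_{i,k}},\\
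R_t:=\avg\sum_{k=1}^KA_{t,k-1}\mathcal B^t_{i,k}+\frac{h_{t-1}}2\|\hat e_t\|^2,\qquad
Z:=\max_{0\le\tau\le S}\Big(A_\tau\Delta_\tau+\sum_{t=1}^\tau R_t\Big).
\end{gather*}
Finally, let $\xi^t_{i,k}:=g^t_{i,k}-\nabla F_i(x^t_{i,k})$, and let $\bxi_t$ be the tuple of minibatch errors in $\Probe(x_t)$ before centering. We will use $\sum_ka_k^2\le a_K\le2/K$.

\section{Universal upper bound}\label{app:upper}

\begin{lemma}[Certificate]\label{lem:cert}
In either mode there is a random variable $M\ge0$ such that
\[
Z\le A_0\Delta_0+\Gamma+M,\qquad\E[M]\lesssim\sigma D\sqrt{S/(mK)} .
\]
\end{lemma}
\begin{proof}
For $t\ge1$ and centered $\bw$, define the convex function and the potential
\[
\phi_t(\bw):=A_t\Big(\avg F_i\big(x_t+w_i/A_t\big)-F^\star\Big)-\ip{\bc_t}\bw,\qquad
\Psi_t:=\phi_t(\bw_t)+\frac{h_t}2\|\bw_t\|^2 .
\]
Set $\Psi_0:=A_0\Delta_0$. In every iteration either $\bw_{t-1}=0$ or $\bc_t=\bc_{t-1}$. Hence
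\begin{equation}\label{eq:psi}
\Psi_{t-1}=A_{t-1}\Big(\avg F_i(x^t_{i,0})-F^\star\Big)-\ip{\bc_t}{\bw_{t-1}}+\frac{h_{t-1}}2\|\bw_{t-1}\|^2 .
\end{equation}

\emph{Step 1: local steps.} Convexity at $x^t_{i,k}$ and the identity $A_{t,k-1}(x^t_{i,k}-x^t_{i,k-1})=a_k(v_t+e^t_{i,k}-x^t_{i,k})$ give
\[
A_{t,k}F_i(x^t_{i,k})-A_{t,k-1}F_i(x^t_{i,k-1})-a_kF_i(x^\star)+A_{t,k-1}\mathcal B^t_{i,k}
\le a_k\ip{\nabla F_i(x^t_{i,k})}{v_t+e^t_{i,k}-x^\star}.
\]
After summing over $k$ and averaging over $i$, the right side becomes
\[
\ip{\bar g_t}{v_t-x^\star}+\avg\sum_{k=1}^Ka_k\ip{g^t_{i,k}}{e^t_{i,k}}+\nu_t,\qquad
\nu_t:=-\avg\sum_{k=1}^Ka_k\ip{\xi^t_{i,k}}{v_t+e^t_{i,k}-x^\star}.
\]
The offsets of client $i$ are those of Lemma~\ref{lem:client} for $p_k=g^t_{i,k}-\lambda^t_i$ and $h=h_{t-1}$, with $\mu_0$ the value of $\mu_i$ at the start of the iteration. Apply that lemma to all clients with the same $u_t\in\Ball_r$. Using $\sum_i\lambda_i^t=0$, \eqref{eq:core} and~\eqref{eq:pyth}, we get
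\begin{align*}
\avg\sum_{k=1}^Ka_k\ip{g^t_{i,k}}{e^t_{i,k}}
\le{}&\ip{\bc_t-h_{t-1}\bw_{t-1}}{\tbw_t-\bw_{t-1}}-\frac{h_{t-1}}2\big(\|\tbw_t-\bw_{t-1}\|^2+\|\hat e_t\|^2\big)\\
&+\ip{\bar g_t}{u_t}+\frac{\Lambda_t}2\|u_t\|^2+3r^2(\bar\mu_t-\bar\mu_{t-1}).
\end{align*}
The first line on the right equals $\ip{\bc_t}{\tbw_t-\bw_{t-1}}+\frac{h_{t-1}}2(\|\bw_{t-1}\|^2-\|\tbw_t\|^2-\|\hat e_t\|^2)$. Together with~\eqref{eq:psi}, this yields
\begin{equation}\label{eq:step1}
\phi_t(\tbw_t)+\frac{h_{t-1}}2\|\tbw_t\|^2+R_t\le\Psi_{t-1}+\ip{\bar g_t}{v_t-x^\star+u_t}+\frac{\Lambda_t}2\|u_t\|^2+3r^2(\bar\mu_t-\bar\mu_{t-1})+\nu_t .
\end{equation}
On every sample path, \eqref{eq:step1} holds for all $u_t\in\Ball_r$.

\emph{Step 2: synchronization.} For centered $\bw$, convexity at $x_t$ gives
$\phi_t(\bw)\ge\phi_t(0)+\ip{\bH(x_t)-\bc_t}\bw=\phi_t(0)+\ip{\bd_t-\bxi_t}\bw$. Therefore
\begin{equation}\label{eq:zero}
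A_t\Delta_t=\phi_t(0)\le\phi_t(\bw)+\|\bd_t\|\|\bw\|+\ip{\bxi_t}\bw .
\end{equation}
In both modes $\bw_t=\vartheta\tbw_t$ for some $\vartheta\in[0,1]$, so $\phi_t(\bw_t)\le\vartheta\phi_t(\tbw_t)+(1-\vartheta)\phi_t(0)$. Put $\ell:=\|\tbw_t\|\le2r$ and $\nu_t':=\ip{\bxi_t}{\tbw_t-\bw_t}$. Then~\eqref{eq:zero} with $\bw=\tbw_t$ gives
\[
\Psi_t\le\phi_t(\tbw_t)+\Big[\|\bd_t\|(\ell-\|\bw_t\|)+\frac{h_t}2\|\bw_t\|^2\Big]+\nu'_t .
\]
We claim that the bracket is at most $\frac{h_{t-1}}2\ell^2+3r^2(h_t-h_{t-1})$. In tracking mode this is Lemma~\ref{lem:scalar}. In anchored mode, the bracket equals $\frac{h_t}2\ell^2$ if $\ell\le r$. If $\ell>r$, it is at most $h_tr(\ell-r)+\frac{h_t}2r^2\le\frac{h_t}2\ell^2$. The claim then follows from $\ell\le2r$. Combining it with~\eqref{eq:step1}, we obtain
\begin{equation}\label{eq:step2}
\Psi_t+R_t\le\Psi_{t-1}+\ip{\bar g_t}{v_t-x^\star+u_t}+\frac{\Lambda_t}2\|u_t\|^2+3r^2(\Lambda_t-\Lambda_{t-1})+\nu_t+\nu'_t .
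\end{equation}

\emph{Step 3: cancellation.} Fix $1\le\tau\le S$ and choose $u_t:=-r\bar g_t/Q_\tau$ for $t\le\tau$. Then $\sum_{t\le\tau}\|u_t\|^2\le r^2$. By Lemma~\ref{lem:server},
\[
\sum_{t=1}^\tau\ip{\bar g_t}{v_t-x^\star+u_t}\le3DQ_\tau-rQ_\tau=0 .
\]
Since $\|\bd_\tau\|\le rh_\tau$, inequality~\eqref{eq:zero} with $\bw=\bw_\tau$ gives $A_\tau\Delta_\tau\le\Psi_\tau+\frac12r^2h_\tau+\ip{\bxi_\tau}{\bw_\tau}$. Summing~\eqref{eq:step2} now shows that
\[
A_\tau\Delta_\tau+\sum_{t=1}^\tau R_t\le A_0\Delta_0+4r^2\Lambda_\tau+M,\qquad
M:=\max_{1\le\tau\le S}\Big|\sum_{t=1}^\tau(\nu_t+\nu'_t)\Big|+\max_{1\le\tau\le S}|\ip{\bxi_\tau}{\bw_\tau}| .
\]
The case $\tau=0$ is trivial, so the bound on $Z$ follows.

\emph{Step 4: noise.} The vector $v_t+e^t_{i,k}-x^\star$ has norm at most $5D$ and is determined before $\xi^t_{i,k}$ is drawn. The tuples $\tbw_t$ and $\bw_t$ have norm at most $2r$ and are determined before $\bxi_t$ is drawn. Order all queries by round, then client, then step. The individual noise terms are martingale differences in this order, so they are uncorrelated. Each of $\nu_t$, $\nu'_t$ and $\ip{\bxi_t}{\bw_t}$ therefore has second moment $\lesssim\sigma^2D^2/(mK)$. Bound the first maximum in $M$ by Doob's $L^2$ inequality, and the second by the square root of the sum of squares. This gives the bound on $\E[M]$.
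\end{proof}

\begin{lemma}[Size of the certificate]\label{lem:size}
Let $E_0:=S\,\cE_{\rm comp}(S)$. Let $E_1:=D\min\{\zeta,\omega(D/S)\}$ in anchored mode and $E_1:=\delta D^2/S$ in tracking mode. Then
\[
\E[\Gamma]\le A_0\Delta_0+C\big(E_0+E_1+\sigma D\sqrt{S/K}\big).
\]
\end{lemma}
\begin{proof}
We may assume $E_1<\infty$. Let $y_t$ be the point at which $\bc_t$ was measured, and write $\bd_t=\bH(x_t)-\bH(y_t)+\mathbf n_t$. Centering does not increase norms, so $\E[\|\mathbf n_t\|^2]\le4\sigma^2/K$. By Jensen's inequality, the variable
\[
Y:=D\Big(\avg\sum_{t=1}^S\sum_{k=1}^Ka_k^2\|\xi^t_{i,k}-\xi^t_{i,k-1}\|^2\Big)^{1/2}+D\Big(\sum_{t=1}^S\|\mathbf n_t\|^2\Big)^{1/2}
\]
satisfies $\E[Y]\lesssim\sigma D\sqrt{S/K}$. We will show that, on every sample path,
\begin{equation}\label{eq:selfb}
r^2\bar\mu_S\lesssim\sqrt{E_0Z}+E_0+Y,\qquad r^2h_S\lesssim\sqrt{E_1Z}+E_1+Y .
\end{equation}
Young's inequality then gives $\Gamma\le Z/2+C(E_0+E_1+Y)$. Inserting Lemma~\ref{lem:cert} yields $\Gamma\le A_0\Delta_0+M+2C(E_0+E_1+Y)$, and taking expectations proves the lemma.

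\emph{The client accumulators.} By Jensen's and Minkowski's inequalities, $r^2\bar\mu_S\le r\sqrt V+3Y$, where
\[
V:=\avg\sum_{t=1}^S\sum_{k=1}^Ka_k^2\|\nabla F_i(x^t_{i,k})-\nabla F_i(x^t_{i,k-1})\|^2 .
\]
Take $s:=D/(SK)^{3/2}$, so that
\[
E_0=D\omega(s)\sqrt{S/K}=\frac{D^2\omega(s)}{sSK^2}.
\]
If $S\ge2$, then $A_{t,k-1}\ge S/32$. If $S=1$ and $k\ge2$, then $A_{t,k-1}=b_{k-1}\ge k^2/(4K^2)$. Since $a_k\le2k/K^2$, both cases give $a_k^2\lesssim A_{t,k-1}/(SK^2)$. In the remaining case $S=k=1$, the term of $V$ is at most $a_1^2\omega(8D)^2\le256\,\omega(s)^2/K$, because $\omega(8D)\le8K^{3/2}\omega(s)$. Applying Lemma~\ref{lem:self} to all other terms and using $\sum_tR_t\le Z$, we find
\[
D^2V\lesssim\frac{D^2\omega(s)}{sSK^2}\,Z+\frac{D^2\omega(s)^2S}K=E_0Z+E_0^2 .
\]

\emph{Anchored mode.} Here $r^2h_S=r\max_t\|\bd_t\|\le r\max_t\|\bH(x_t)-\bH(x_0)\|+3Y$. The first term is at most $6D\zeta$, which suffices if $E_1=D\zeta$.

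Suppose instead that $E_1=D\omega(D/S)$. By the sum rule for subdifferentials, there is a centered tuple $\mathbf g^\star$ with $g_i^\star\in\partial F_i(x^\star)$. Apply Lemma~\ref{lem:self} with $y=x^\star$, $g=g_i^\star$ and $s=D/S$, and average over $i$. For $0\le t\le S$ this gives
\[
D^2\|\bH(x_t)-\mathbf g^\star\|^2\le\frac{D^2}m\sum_{i=1}^m\|\nabla F_i(x_t)-g_i^\star\|^2\le4E_1S\Delta_t+4E_1^2 .
\]
Unless $S=1$ and $t=0$, we have $A_t\ge S/32$ and hence $S\Delta_t\le32Z$. In that one case, \eqref{eq:cap} gives $S\Delta_0\le125E_1$. The triangle inequality now proves the second bound in~\eqref{eq:selfb}.

\emph{Tracking mode.} By~\eqref{eq:core}, $x_t-y_t=\hat e_t/A_t$. Since $A_t\ge S/16$ for $t\ge1$, we have $\|\bd_t\|\le\beta\|\hat e_t\|+\|\mathbf n_t\|$ with $\beta:=16\delta/S$. Let $t_0\le S$ be the last iteration with $h_{t_0-1}\le\beta$, which exists because $h_0=0$. For $t>t_0$ we have $\beta\|\hat e_t\|^2\le2R_t$, and $\|\hat e_{t_0}\|\le r$. Therefore
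\[
r^2h_S\le r^2\beta+r\Big(\sum_{t=t_0}^S\|\bd_t\|^2\Big)^{1/2}\le r^2\beta+r\sqrt{\beta^2r^2+2\beta Z}+3Y .
\]
As $r^2\beta=144E_1$, this is again the second bound in~\eqref{eq:selfb}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $\cE'$ be the rate~\eqref{eq:rate} with $\cE_{\rm stat}(T)$ replaced by $\sigma D/\sqrt{mKT}$. Consider an epoch of length $S$, condition on the past, and let $\Delta$ and $\Delta^+$ be the errors before and after it.

The pooled run is a run with $m=K=1$, modulus $\omega$, variance $\sigma^2/(mK)$ and $\zeta=0$. Lemma~\ref{lem:cert} thus gives the same bound on $\E[M]$ for all three runs. They also share the weights $A_t$, and $A_S\ge S$. Index the runs by $j$. Whichever run is selected,
\[
S\Delta^+\le A_0\Delta+\min_j\Gamma^{(j)}+\sum_jM^{(j)} .
\]
Lemma~\ref{lem:size} for the anchored and tracking runs gives
\[
\E\big[\min_j\Gamma^{(j)}\big]\le A_0\Delta+CS\Big(\cE_{\rm comp}(S)+\cE_{\rm comm}(S)+\frac{\sigma D}{\sqrt{KS}}\Big).
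\]
The same lemma for the pooled run gives
\[
\E\big[\min_j\Gamma^{(j)}\big]\le A_0\Delta+CS\Big(\frac D{\sqrt S}\,\omega\Big(\frac D{S^{3/2}}\Big)+\frac{\sigma D}{\sqrt{mKS}}\Big).
\]
The smaller of the two expressions in parentheses is at most $\cE'(S)$. Since $A_0=(S-1)/16$, there is an absolute constant $C_0$ such that
\[
\E[\Delta^+]\le\frac{S-1}{8S}\,\Delta+C_0\,\cE'(S).
\]
The function $S\mapsto S^2\cE'(S)$ is nondecreasing, because $\omega(s)/s$ is nonincreasing. In particular $\cE'(S/2)\le4\cE'(S)$. The first epoch inherits no error, so induction shows that the expected error after the epoch of length $S$ is at most $2C_0\cE'(S)$.

Let $S\le T$ be the length of the last epoch completed within $T\ge12$ rounds. The epochs of length up to $2S$ use fewer than $48S$ rounds, so $T<48S$ and $\cE'(S)\le48^2\cE'(T)$. Finally, $\hat x_T\in\Ball_{4D}$, and~\eqref{eq:cap} gives
\[
\E[F(\hat x_T)-F^\star]\lesssim\min\{\cE'(T),D\omega(D)\}\le\cE(T).\tag*{\qed}
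\]

\section{Lower bound}\label{app:lower}

Replacing $F_i$ by $x\mapsto cF_i(x/c)$ changes $(\omega,\delta,D)$ to $(\omega(\cdot/c),\delta/c,cD)$ and multiplies both the error and $\cE$ by $c$. We may therefore assume $D=4$. We will use $\omega(cs)\ge c\,\omega(s)$ for $0<c\le1$.

\subsection{Random embedding}
Let $0<\gamma\le1$. Call $f:\R^n\to\R$ \emph{$\gamma$-admissible} if it is convex and differentiable, $|f(0)|\le1$, $\|\nabla f\|\le1$, and $\nabla f$ is $(1/\gamma)$-Lipschitz. Let $U\in\R^{d\times n}$ have independent $N(0,1/d)$ entries and columns $U_j$. Define
\[
\chi(s):=\max_{0\le p\le1}\big(ps-p^2/2\big),\qquad\psi(x):=3\sqrt{1+\|x\|^2}-8 .
\]
The derivative $\chi'(s)$ is the projection of $s$ onto $[0,1]$, and $\chi(s)\ge\max\{0,s-1/2\}$. Given $\gamma$-admissible functions $f_1,\dots,f_m$ with average $\bar f$, and a scale $\kappa>0$, set
\begin{equation}\label{eq:embed}
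F_i(x):=\kappa\Big(f_i(U^\top x)+\chi\big(\psi(x)-f_i(U^\top x)\big)\Big).
\end{equation}
The function $F_i/\kappa$ is the maximum over $p\in[0,1]$ of $(1-p)f_i(U^\top x)+p\psi(x)-p^2/2$, so it is convex. With $z=U^\top x$ and $p=\chi'(\psi(x)-f_i(z))$, the oracle returns
\begin{equation}\label{eq:oracle}
\kappa\big((1-p)\,U\,\widehat\nabla f_i(z)+p\,\nabla\psi(x)\big).
\end{equation}
Here $\widehat\nabla f_i(z)$ is either $\nabla f_i(z)$ or an unbiased estimate of it, computed from $z$ and a fresh seed. The mean of~\eqref{eq:oracle} is $\nabla F_i(x)$.

A query \emph{reveals} the coordinates on which $(1-p)\widehat\nabla f_i(z)$ is nonzero. Its \emph{ancestors} are all queries of earlier rounds and the same client's earlier queries in the current round. We treat the output as a final query, whose ancestors are all other queries. A coordinate is \emph{hidden} at a query if no ancestor reveals it.

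\begin{lemma}[Embedded instance]\label{lem:embed}
Suppose that $\|U^\top U-I\|\le1/2$ and $32\kappa\le\omega(\gamma)$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Assumption~\ref{ass:obj} holds with $D=4$. Moreover, $\|\bH\|\le3\kappa$ and $\bH$ is $(32\kappa/\gamma)$-Lipschitz.
\item If $\|x\|\ge10$, then a query at $x$ reveals nothing, and $F(x)-F^\star\ge\kappa$.
\item For all $x\in\R^d$ and all $z^\circ\in\R^n$ with $\|z^\circ\|\le1/2$, we have $F(x)-F^\star\ge\kappa\big(\bar f(U^\top x)-\bar f(z^\circ)\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\|U\|\le2$ and $\|\nabla\psi\|\le3$, and $\nabla\psi$ is $3$-Lipschitz. Hence $\|\nabla F_i\|\le3\kappa$, the weight $p$ is $5$-Lipschitz in $x$, and $\nabla F_i$ has Lipschitz constant at most $\kappa(4/\gamma+3+25)\le32\kappa/\gamma$. This gives the bounds on $\bH$, and also
\[
\|\nabla F_i(x)-\nabla F_i(y)\|\le32\kappa\min\{1,\|x-y\|/\gamma\}\le\omega(\|x-y\|).
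\]
Next, $|f_i(U^\top x)|\le1+2\|x\|$. On $\Ball_1$ we have $\psi\le-3$, so $F_i(x)=\kappa f_i(U^\top x)$ there. In particular $F(0)\le\kappa$. Everywhere, $F(x)\ge\kappa(\psi(x)-1/2)\ge\kappa(3\|x\|-8.5)$. Thus $F$ has a minimizer in $\Ball_4$, which completes (i), and the error bound in (ii) follows as well. For $\|x\|\ge10$ we have $\psi(x)-f_i(U^\top x)\ge\|x\|-9\ge1$, so $p=1$ and nothing is revealed.

For (iii), the point $U(U^\top U)^{-1}z^\circ$ lies in $\Ball_1$, so $F^\star\le\kappa\bar f(z^\circ)$. Also $F(x)\ge\kappa\bar f(U^\top x)$, because $\chi\ge0$.
\end{proof}

\begin{lemma}[Hidden coordinates are small]\label{lem:hidden}
Let $\varepsilon>0$, $N:=mKT+1$ and $d\ge400nN^2/\varepsilon^2+16n(n+1)$. For every algorithm, the following event has probability at least $1/2$: we have $\|U^\top U-I\|\le1/2$, and every query $x\in\Ball_{10}$ satisfies $|\ip{U_j}x|\le\varepsilon$ for all coordinates $j$ hidden at it.
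\end{lemma}
\begin{proof}
Since $\E[\|U^\top U-I\|_F^2]=n(n+1)/d$, the first condition fails with probability at most $1/4$.

Fix one of the $N$ queries and a coordinate $j$. Condition on all seeds and on all columns except $U_j$. Consider the modified interaction in which the multiple of $U_j$ is omitted from the product $U\widehat\nabla f_i(z)$ in every answer~\eqref{eq:oracle}. Let $y_1,\dots,y_l$ be the ancestors of the fixed query in this interaction, in order of time, followed by the query itself. If $j$ is hidden at that query in the true interaction, then both interactions produce the same $y_1,\dots,y_l$.

In the modified interaction, $y_k$ is a function of $\ip{U_j}{y_1},\dots,\ip{U_j}{y_{k-1}}$. Gram--Schmidt gives mutually orthogonal vectors $o_1,\dots,o_l$, each of norm one or zero, such that $o_k$ is a function of $\ip{U_j}{o_1},\dots,\ip{U_j}{o_{k-1}}$. Orthogonal components of an isotropic Gaussian vector are independent. By induction, $\ip{U_j}{o_k}$ is therefore $N(0,\|o_k\|^2/d)$ conditionally on these values. We have
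\[
\ip{U_j}{y_l}^2\le\|y_l\|^2\sum_{k=1}^l\ip{U_j}{o_k}^2,
\]
and the sum has mean at most $N/d$. By Markov's inequality, it exceeds $\varepsilon^2/100$ with probability at most $100N/(d\varepsilon^2)$. A union bound over the $nN$ choices gives failure probability at most $1/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
It suffices to prove a lower bound for each nonzero term of~\eqref{eq:rate}. For the first three terms we use~\eqref{eq:embed} and argue on the event of Lemma~\ref{lem:hidden}. If the error is at least $\epsilon$ on that event, then averaging over $U$ gives a fixed matrix with $\|U^\top U-I\|\le1/2$ for which the expected error is at least $\epsilon/2$. In each case $\epsilon\le\kappa$, so Lemma~\ref{lem:embed}(ii) lets us disregard queries and outputs outside $\Ball_{10}$. The values of $n$ and $1/\varepsilon$ below are polynomial in $KT$, so one dimension polynomial in $mKT$ serves for all cases.

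\medskip\noindent\textbf{The communication term.}
Let $n:=T+1$, $\rho:=1/(6n^{3/2})$ and $\varepsilon:=\rho/2$, and define the constant $z_0:=3n\rho=1/(2\sqrt n)$. For $P$ equal to the set of odd or the set of even indices in $\{1,\dots,n\}$, let
\[
f_P(z):=\frac\rho{\sqrt n}\sum_{j\in P}\chi\Big(\frac{z_{j-1}-z_j}\rho-1\Big).
\]
The summands involve disjoint coordinates. Each partial derivative is therefore at most $1/\sqrt n$ in absolute value, and $\nabla f_P$ has Lipschitz constant at most $2/(\rho\sqrt n)=12n$. Also $0\le f_P(0)\le1$. Thus $f_P$ is $\gamma$-admissible for $\gamma:=1/(12n)$. Give $f_{\rm odd}$ to $\lfloor m/2\rfloor$ clients and $f_{\rm even}$ to the others, use exact gradients, and take $\kappa:=\min\{\omega(\gamma),\zeta,\delta\gamma\}/32$. All assumptions hold by Lemma~\ref{lem:embed}(i).

We claim that round $t$ reveals only coordinates up to $t$. Assume this for the earlier rounds, fix a client, and let $t'\in\{t-1,t\}$ have the parity of its index set. At its first query of round $t$, all coordinates above $t'$ are hidden. Whenever this holds, each of its summands with $j\ge t'+2$ involves only hidden coordinates. Such a summand has argument at most $2\varepsilon/\rho-1=0$, and hence derivative zero. The other summands involve only coordinates up to $t'$. So the coordinates above $t'$ are still hidden at its next query, which proves the claim.

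At the output we therefore have $|z_n|\le\rho/2$. Using $\chi(s)\ge s-1/2$,
\[
f_{\rm odd}(z)+f_{\rm even}(z)\ge\frac\rho{\sqrt n}\Big(\frac{z_0-z_n}\rho-\frac{3n}2\Big)\ge\rho\sqrt n=\frac1{6n}.
\]
Both functions are nonnegative, and each is held by at least a third of the clients. Both vanish at $z^\circ=(z_0,\dots,z_0)$, which has norm $1/2$. By Lemma~\ref{lem:embed}(iii), the error is at least $\kappa/(18n)\gtrsim\cE_{\rm comm}(T)$.

\medskip\noindent\textbf{A block instance.}
For the next two terms all clients hold the same function, so $\bH=0$. Split $z\in\R^{JB}$ into $J$ blocks $z_{(1)},\dots,z_{(J)}$ of size $B$. Put $q:=\lceil B/2\rceil$, $\gamma:=1/(42J^{3/2})$ and $\varepsilon:=\gamma/\sqrt B$, and define
\[
\varphi(y):=\frac1{\sqrt q}\max_{|I|=q}\sum_{s\in I}y_s,\qquad
f_0(z):=\max_{1\le j\le J}\big(\varphi(z_{(j)})-5\gamma j\big),\qquad
f(z):=\min_{z'}\Big(f_0(z')+\frac{\|z'-z\|^2}{2\gamma}\Big).
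\]
The functions $\varphi$ and $f_0$ are convex and $1$-Lipschitz. By the standard properties of the Moreau envelope, $f_0-\gamma/2\le f\le f_0$, the function $f$ is $\gamma$-admissible, and $\nabla f(z)\in\partial f_0(z')$ for some $z'$ with $\|z'-z\|\le\gamma$. We need two facts.

\emph{(a) If at least $q$ coordinates of block $j$ and all coordinates of later blocks are hidden at a query, then $\nabla f(z)$ vanishes on the later blocks.} Indeed, $\varphi(z_{(j)})\ge-\gamma$, and $\varphi(z_{(l)})\le\gamma$ for $l>j$. At $z'$, the $j$th term of the maximum is at least $-2\gamma-5\gamma j$, while every later term is at most $-3\gamma-5\gamma j$. The later terms are inactive, so every subgradient of $f_0$ at $z'$ vanishes on their blocks.

\emph{(b) If block $J$ is hidden at the output, then the error is at least $\kappa/(6\sqrt J)$.} Indeed, $f(z)\ge-\gamma-5\gamma J-\gamma/2\ge-1/(6\sqrt J)$. The point $z^\circ$ with all entries $-1/(2\sqrt{JB})$ has norm $1/2$ and satisfies $f(z^\circ)\le-1/(3\sqrt J)$. Now apply Lemma~\ref{lem:embed}(iii).

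\medskip\noindent\textbf{The computation term.}
Take $B=1$, $J=KT+1$, exact gradients and $\kappa:=\omega(\gamma)/32$. Give the $k$th query of a client in round $t$ the depth $(t-1)K+k$. Ancestors have smaller depth. By (a) and induction, a query of depth $j$ reveals only blocks up to $j$. Hence block $J$ is hidden at the output, and (b) gives error at least $\kappa/(6\sqrt J)\gtrsim\cE_{\rm comp}(T)$.

\medskip\noindent\textbf{The local noise term.}
Take $B=2K$, so that $q=K$, and let $J=T+1$ and $\kappa:=\min\{\omega(\gamma)/32,\ \sigma/\sqrt{8K}\}$. To form $\widehat\nabla f(z)$, draw $s$ uniformly from $\{1,\dots,B\}$, multiply the $s$th coordinate of every block of $\nabla f(z)$ by $B$, and set all other coordinates to zero. This estimate is unbiased, and its second moment is at most $B$. Since $\|U\|\le2$, the oracle~\eqref{eq:oracle} has variance at most $4\kappa^2B\le\sigma^2$.

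We claim that round $t$ reveals nothing beyond block $t$. Consider a query in round $t$, and assume the claim for its ancestors. Earlier rounds have revealed nothing in block $t$ or later. The client's own earlier queries in this round have revealed at most $K-1$ coordinates of block $t$, and nothing later. At least $q$ coordinates of block $t$ are thus hidden, and (a) proves the claim for this query. Hence block $J$ is hidden at the output, and (b) gives error at least $\kappa/(6\sqrt J)\gtrsim\cE_{\rm loc}(T)$.

\medskip\noindent\textbf{The statistical term.}
This is the usual two-point argument. Let $\kappa:=\frac12\min\{\omega(D),\sigma/\sqrt{mKT}\}$. All clients hold $F_+$, or all hold $F_-$, where
\[
F_\pm(x):=\kappa\sqrt{D^2+(x_1\mp D)^2}
\]
and $x_1$ is the first coordinate of $x$. The oracle adds $N(0,\sigma^2)$ noise to the first coordinate of the gradient. Over a distance $s$, the gradient changes by at most $2\kappa\min\{1,s/D\}\le\omega(s)$, so all assumptions hold.

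The gradients of $F_+$ and $F_-$ differ by at most $2\kappa$. By the chain rule, the Kullback--Leibler divergence between the two transcripts is at most $2mKT\kappa^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. At every point, the two errors sum to at least $(2\sqrt2-2)\kappa D\ge\frac45\kappa D$. The two expected errors therefore sum to at least $\frac25\kappa D$, and one of them is at least $\kappa D/5\gtrsim\cE_{\rm stat}(T)$. \qed

\end{document}
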